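# The Price of Adaptation in Robust Control of Linear Systems: Tight Bounds for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a linear system with $d$ unknown parameters, an arbitrary bounded reward, a possibly non-convex safe set, and bounded disturbances that may react to the controller. We determine, up to logarithmic factors, how much is lost against the best robust controller that knows the parameters. No excitation, random noise, reset or common stabilising gain is assumed. If this oracle must tolerate additional disturbances of size $\varepsilon$, the minimax regret after $N$ steps is of order $\min\{N,\ \varepsilon^{-(d-1)/2}\log N,\ \varepsilon^{-(d+1)/2}\}$. One deterministic controller attains this bound at all horizons and leaves the safe set $\tilde O(\varepsilon^{-(d+1)/2})$ times in total. That many failures are necessary for any controller with sublinear regret. For Lipschitz rewards the margin $\varepsilon$ can be removed, and the minimax regret over all state dimensions is $\tilde\Theta(N^{(d-1)/(d+1)})$, even for convex problems. The lower bounds hold for every $d\ge2$ and for randomised controllers.

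## 1 Introduction

Robust control guarantees a level of performance against every admissible disturbance, but it needs a model. Adaptive control learns the model, but its finite-time theory mostly relies on noise that averages out. Leurent, Efimov and Maillard [16] asked how to combine the two when the reward is an arbitrary bounded function, as in obstacle avoidance. Their suboptimality bound assumes independent sub-Gaussian noise, a Lipschitz reward and a stability condition. Its explicit form needs persistent excitation, and it contains a term that does not decrease with data.

This leaves the underlying question open. *Can a controller that does not know the system earn what the optimal robust controller of that system guarantees, and at what price in reward and in failures?*

We answer it for discrete-time systems
$$x_{n+1}=A(\theta)x_n+B(\theta)u_n+\omega_n. \tag{1}$$
The state $x_n\in\mathbb R^p$ is observed, the input $u_n$ lies in $U\subset\mathbb R^q$, the disturbance $\omega_n$ lies in $W\subset\mathbb R^p$, and $\theta\in\Theta\subset\mathbb R^d$ is unknown. Write $z_n=(x_n,u_n)$. The task is given by a known reward $R:\mathbb R^p\times U\to[0,1]$ and a known bounded safe set $\mathcal Z\subset\mathbb R^p\times U$. Neither needs any regularity. A time at which $z_n\notin\mathcal Z$ is a *failure*.

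A *policy* consists of an initial state and maps from state histories to $U$. For $\varepsilon\ge0$, let $W_\varepsilon=W+\varepsilon\mathbb B$, where $\mathbb B$ is the closed unit ball. A policy is *$(\theta,\varepsilon)$-safe* if it never fails under (1), for any disturbances in $W_\varepsilon$. The *robust value* is
$$V_\varepsilon(\theta)=\sup_{(\theta,\varepsilon)\text{-safe policies}}\ \ \inf_{\boldsymbol\omega\in W_\varepsilon^{\mathbb N}}\ \liminf_{N\to\infty}\frac1N\sum_{n<N}R(z_n), \tag{2}$$
with $\sup\emptyset=-\infty$. The oracle thus knows $\theta$, chooses where it starts, and may use any nonlinear feedback with memory. An adaptive controller starts from a given $x_0$, does not know $\theta$, and has regret
$$\mathrm{Reg}^\varepsilon_N=N\,V_\varepsilon(\theta)-\sum_{n<N}R(z_n). \tag{3}$$
Objective (2) is the average-reward, closed-loop counterpart of the maximin objective of [16]. It differs from the expected return that serves as the benchmark in their bound, since our disturbances have no distribution.

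The difficulty is that $\theta$ may never be identified, because a disturbance can imitate a parameter error for ever. Moreover, the parameters with a high robust value form a non-convex set, so one cannot simply test their centre.

Our first contribution, in Section 2, is an estimation rule that makes quantified progress on such sets. In Section 3, we give a state predictor that reproduces the optimal robust policy of a candidate model exactly, after a transient of logarithmic amortised length. Our main result, in Section 4, combines them with a rule that aims slightly below the best value still consistent with the data. Algorithm 1 shows the whole procedure. Section 5 extends it to several models, unknown disturbance bounds and smooth parametrisations. Section 6 gives matching lower bounds.

For $d\ge2$, the resulting minimax orders are as follows, up to logarithmic factors.

| Quantity | Order | Upper bound | Lower bound |
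|---|---|---|---|
| $\mathrm{Reg}_N^\varepsilon$, arbitrary reward | $\min\{N,\ \varepsilon^{-\frac{d-1}2}\log N,\ \varepsilon^{-\frac{d+1}2}\}$ | Theorem 1 | Theorem 3(a) |
| Failures, under sublinear regret | $\varepsilon^{-\frac{d+1}2}$ | Theorem 1 | Theorem 3(b) |
| $\mathrm{Reg}^0_N$, Lipschitz reward, arbitrary $p$ | $N^{\frac{d-1}{d+1}}$ | Corollary 1 | Theorem 4 |

**Notation.** $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|$ is the operator norm, and $t^+=\max(t,0)$. The constants $C$ depend only on $d$ and on the numbers $\kappa,\rho$ of Assumptions 1–3. They do not depend on $p$ or $q$.

> **Algorithm 1: Level-based estimation, prediction and control**
>
> **Input:** margin $\varepsilon\in(0,1]$, candidates $\mathcal C_0$, values $\hat V$, budget $G$ from (8), and $J=\lceil1/\varepsilon\rceil$.
>
> **For** each *epoch* $j=0,\dots,J$:
> - If $j<J$, the epoch lasts $2^j$ steps and has slack $\sigma=G2^{-j}$. Epoch $J$ lasts for ever and has slack $\sigma=0$.
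> - **Repeat** the following *round*, where $n$ always denotes the current time.
>   1. Fix the level $\ell=\max_{\mathcal C_n}\hat V-\sigma$.
>   2. **While** the pool $P=\{\vartheta\in\mathcal C_n:\hat V(\vartheta)\ge\ell\}$ is non-empty, run a *segment*: choose a deep point $\vartheta$ of $P$ (Proposition 2) and apply (7) until $\vartheta$ is refuted.
>
> The set $\mathcal C_n$ is updated by (4) after every step. The end of an epoch also ends the current segment and round.

### 1.1 Related Work

**Stochastic or oblivious disturbances.** Regret of order $\sqrt N$ is known under independent noise, for quadratic costs [1] and for general episodic costs [13]. Constrained quadratic problems are treated in [17, 21, 12]. For convex costs and a disturbance sequence fixed in advance, random inputs identify the system and give regret $\tilde O(N^{2/3})$ against linear controllers [9]. These arguments do not cover disturbances that depend on the input, as unmodelled dynamics do. Saligrama [20] shows that uniform safety can force linear regret. In our setting, Theorem 3(b) counts the failures needed to avoid it.

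**Worst-case disturbances.** The closest work is that of Sokolov [22, 23], who builds on Yakubovich's recursive goal inequalities. He selects the unfalsified model with the best guaranteed performance and updates it only after a clear falsification. This gives asymptotic near-optimality for worst-case output criteria. We borrow the update rule. The usual packing argument for such schemes allows $O(\varepsilon^{-d})$ updates, and Section 6 shows that always selecting the best model can be suboptimal by a factor of order $1/\varepsilon$, up to logarithms.

Consistent model chasing [11] bounds the mistakes on a fixed goal that every model can achieve, and it is exactly optimal for scalar peak regulation [10]. Minimax adaptive control [19] certifies an $\ell_2$-gain common to the model set. Neither aims at the robust value of the actual system under a general reward. Adaptive economic MPC [5] allows general costs, with asymptotic bounds for disturbances of finite energy. Appel and Kosoy [2] study regret against the maximin value for set-valued models in repeated decision problems. Their general upper and lower bounds do not match.

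**Tools.** Proposition 2 combines Dudley's approximation of convex bodies [7] with the derivation of centrepoints from Helly numbers [3], an idea also used in proper online learning [8]. Aiming at a level short of the current bound is reminiscent of level methods [15]. The predictor is a variant of tube control [18], and Proposition 3 adapts the link between mean-payoff and energy games [4]. Our lower bounds hide the reward in one of many spherical caps, as do those for misspecified and ReLU bandits [14, 6]. The only external theorem used in the proofs is Helly's.

## 2 Model Estimation

**Assumption 1 (Structure).** $\Theta$ is a known subset of the unit ball of $\mathbb R^d$, and $F(\theta)=[A(\theta)\ B(\theta)]$ is a known affine map. For a known $\kappa\ge1$, we have $\|F(\theta)\|\le\kappa$ on $\Theta$, $\|F(\theta)-F(\theta')\|\le\kappa|\theta-\theta'|$ on $\mathbb R^d$, $|x_0|\le\kappa$ and $\mathcal Z\subset\kappa\mathbb B$.

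**Assumption 2 (Disturbance model).** $W\subset\kappa\mathbb B$ is known, non-empty, compact and convex. The disturbance $\omega_n\in W$ may depend on the whole past, including $u_n$.

Let $\eta\in(0,1)$ be a resolution, fixed in (6). The initial set of *candidates* $\mathcal C_0$ is an $\eta$-net of $\{\theta\in\Theta:V_\varepsilon(\theta)>-\infty\}$, contained in that set, with at most $(3/\eta)^d$ points. After each transition we set
$$r_n(\vartheta)=\frac{\operatorname{dist}(x_{n+1}-F(\vartheta)z_n,\,W)}{\kappa(1+|z_n|)},\qquad D_n=\{\vartheta\in\mathbb R^d:r_n(\vartheta)\le\eta\},\qquad \mathcal C_{n+1}=\mathcal C_n\cap D_n. \tag{4}$$
The residual $r_n$ is convex, is $1$-Lipschitz and vanishes at $\theta$. Hence $D_n$ is closed and convex, and a candidate within $\eta$ of $\theta$ is never removed.

A candidate $\vartheta$ is *refuted* at time $n$ if $r_n(\vartheta)>2\eta$. In that case,
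$$\operatorname{dist}(\vartheta,D_n)>\eta. \tag{5}$$
This separation limits the number of refutations under any selection rule.

**Proposition 1 (Number of refutations).** Let $\vartheta_1,\dots,\vartheta_m$ lie in the unit ball of $\mathbb R^d$. Suppose that for each $i$, some non-empty closed convex set at distance greater than $\eta$ from $\vartheta_i$ contains all $\vartheta_j$ with $j>i$. Then
$$m\le\Lambda:=2^{d+1}d\,\eta^{-(d+1)/2}.$$

A careful choice does better by almost a factor $1/\eta$.

**Proposition 2 (Deep points).** Let $\Gamma=2d^2(25/\eta)^{(d-1)/2}$. Every finite non-empty subset $P$ of the unit ball of $\mathbb R^d$ contains a point $\vartheta$, called *deep*, with the following property: every closed convex set at distance greater than $\eta$ from $\vartheta$ misses at least $|P|/\Gamma$ points of $P$.

Unlike a classical centrepoint, a deep point belongs to $P$. This matters because a point between two models of high value may have a low value.

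## 3 State Prediction

**Assumption 3 (Stabilisability).** There is $\rho\in(0,1)$ such that each $\theta\in\Theta$ has a gain $K_\theta$ satisfying $\|K_\theta\|\le\kappa$, $\;U+\operatorname{Im}K_\theta\subset U$, and
$$\|(A(\theta)+B(\theta)K_\theta)^k\|\le\kappa\rho^k\quad\text{for all }k\ge0.$$

This covers uniformly stable systems with any input set, including a finite one, by taking $K_\theta=0$. It also covers uniformly stabilisable systems with $U=\mathbb R^q$, where input limits can be placed in $\mathcal Z$. The gain may depend on $\theta$. We fix
$$\eta=\frac{(1-\rho)\varepsilon}{32\kappa^3},\quad \lambda=\frac{1+\rho}2,\quad H=3+\frac{\log(26\kappa^4/\varepsilon)}{\log(1/\lambda)},\quad \psi(x)=\frac{\log(1+|x|)}{\log(1/\lambda)}. \tag{6}$$

Each candidate receives the value $\hat V(\vartheta)=V_{\varepsilon/2}(\vartheta)$. Since a candidate can be refuted at any moment, we need a policy that is never far behind this value.

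**Proposition 3 (Plans).** Let $\vartheta\in\mathcal C_0$.

(a) If $|\vartheta-\theta|\le\eta$, then $\hat V(\vartheta)\ge V_\varepsilon(\theta)$. In particular, $\hat V(\vartheta)\in[0,1]$.

(b) There is a $(\vartheta,\varepsilon/4)$-safe policy, the *plan* of $\vartheta$, all of whose trajectories under $\vartheta$ and $W_{\varepsilon/4}$ satisfy
$$\sum_{k<m}R(z_k)\ge m\hat V(\vartheta)-1\quad\text{for all }m.$$

Let $A_K=A(\vartheta)+B(\vartheta)K_\vartheta$ and define the norm $|e|_\vartheta=\sup_{k\ge0}\rho^{-k}|A_K^ke|$. It satisfies $|e|\le|e|_\vartheta\le\kappa|e|$ and $|A_Ke|_\vartheta\le\rho|e|_\vartheta$.

A segment that starts at time $s$ maintains a predicted state $\tilde x_n$, with $\tilde x_s$ equal to the initial state of the plan. Let $\tilde u_n$ be the input that the plan assigns to the history $\tilde x_s,\dots,\tilde x_n$, and let $\tilde z_n=(\tilde x_n,\tilde u_n)$. We apply
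$$u_n=\tilde u_n+K_\vartheta(x_n-\tilde x_n),\qquad \tilde x_{n+1}\in\operatorname*{arg\,min}_{x\in F(\vartheta)\tilde z_n+W_{\varepsilon/4}}|x_{n+1}-x|_\vartheta. \tag{7}$$
The predicted trajectory is always a trajectory of the plan. The margin absorbs part of the prediction error at each step, until the error is exactly zero. This is why $R$ and $\mathcal Z$ need no regularity.

**Proposition 4 (Cost of a segment).** Suppose that (7) is applied at times $s,\dots,t$ and that $\vartheta$ is not refuted at any of the times $s,\dots,t-1$. Then the number of failures in $[s,t]$ and the shortfall $\sum_{n=s}^t(\hat V(\vartheta)-R(z_n))$ are both at most
$$H+\psi(x_s)-\psi(x_{t+1}).$$

The terms in $\psi$ telescope. A segment therefore costs $O(\log(2/\varepsilon))$ on average, even when wrong candidates destabilise the system.

## 4 Robust Control

By Proposition 2, a round contains at most $1+\Gamma d\log(3/\eta)$ segments. Its cost is thus at most
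$$G=H\big(1+\Gamma d\log(3/\eta)\big). \tag{8}$$

There may be many rounds, and the slack is chosen so that they pay for themselves. Around time $n$, the algorithm aims about $G/n$ below the best surviving value. If the pool at that level is emptied, our upper bound on $V_\varepsilon(\theta)$ drops by at least this amount. The drop applies to all $n$ past steps, so the bound on the regret already incurred falls by at least $G$. This cancels the cost of the round, and only the sum of the slacks remains, of order $G\log N$.

**Theorem 1 (Regret and failures).** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1]$. For every $\theta\in\Theta$ with $V_\varepsilon(\theta)>-\infty$ and every disturbance sequence in $W$, Algorithm 1 satisfies
$$\mathrm{Reg}_N^\varepsilon\le C\,\varepsilon^{-\frac{d-1}2}\log^2(2/\varepsilon)\,\min\{\log(2N),\,1/\varepsilon\}\qquad\text{for all }N\ge1,$$
and
$$|\{n\ge0:z_n\notin\mathcal Z\}|\le C\,\varepsilon^{-\frac{d+1}2}\log(2/\varepsilon).$$

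These bounds hold with certainty. If several parameters explain the observed trajectory, they hold against the one with the highest value. Since (2) depends only on the restriction of $R$ to $\mathcal Z$, they also hold if failing steps earn nothing.

For arbitrary rewards, the margin cannot be removed (Theorem 3). For Lipschitz rewards it can.

**Corollary 1 (Exact robust value).** Suppose also that $R$ is $L$-Lipschitz. For each $N$, there is a deterministic controller such that, for all $\theta\in\Theta$ with $V_0(\theta)>-\infty$ and all disturbances in $W$,
$$\mathrm{Reg}^0_N\le C(1+L)\,N^{\frac{d-1}{d+1}}\log^3(2N).$$

The controller is Algorithm 1 with $\varepsilon=N^{-2/(d+1)}$ and a safe set enlarged by $O(\varepsilon)$. The corollary concerns reward only, as the failure bound is vacuous for this $\varepsilon$.

## 5 Multi-model Selection

The structure of the dynamics and the size of the disturbances may themselves be uncertain. The analysis extends to these cases.

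**Theorem 2 (Relaxed modelling assumptions).** Theorem 1 and Corollary 1 extend to each of the following settings.

(a) *Several models.* There are $M$ models $(F^m,\Theta^m,W^m)$, each satisfying Assumptions 1–3 with the same $d,\kappa,\rho$, and at least one generates the trajectory. The bounds are multiplied by $M$.

(b) *Unknown amplitude.* The disturbances lie in $\alpha W$, where $\alpha\in[0,1]$ is known only to the oracle. The bounds hold with $d+1$ in place of $d$.

(c) *Smooth parametrisation.* Instead of being affine, $F$ is defined on the unit ball, where both $F$ and its derivative are $\kappa$-Lipschitz. The bounds hold with $d+1$ in place of $d$. The resulting exponent $d/(d+2)$ in Corollary 1 is optimal.

By (b), a loose prior bound on the disturbances does not reduce the long-run performance.

## 6 Hard Instances

We now give two families of systems on which the bounds are attained. Both have $A=0$ and $\Theta=\mathbb B$, and satisfy our assumptions with $\kappa=5$ and $\rho=1/2$. The controller may be randomised, and $\theta$ is fixed before the interaction starts.

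**Overload with an unknown capacity.** The state is scalar, the input $u=(a,b,v)\in\mathbb R^d\times\mathbb R\times\mathbb R$ ranges over a finite set, and
$$x_{n+1}=\theta^\top a_n-b_n+\omega_n,\qquad W=[0,2],\qquad \mathcal Z=[0,4]\times U,\qquad R(x,u)=\tfrac12\mathbf 1\{x\ge0\}+v. \tag{9}$$
A larger load $b$ earns a larger bonus $v$, but it can cause a failure if it exceeds the capacity $\theta^\top a$.

**Theorem 3 (Arbitrary rewards).** Let $d\ge2$ and $0<\varepsilon\le1/1600$. There is $c_d>0$, depending only on $d$, with the following properties.

(a) For every $N\ge20$, there is an instance of (9) on which every controller has, for some $\theta$ and some disturbance rule,
$$\mathbb E\,\mathrm{Reg}_N^\varepsilon\ge c_d\min\Big\{N,\ \varepsilon^{-\frac{d-1}2}\frac{\log N}{\log(1/\varepsilon)},\ \varepsilon^{-\frac{d+1}2}\Big\}.$$

(b) There is an instance of (9) on which every controller with worst-case expected regret $o(N)$ has at least $c_d\,\varepsilon^{-(d+1)/2}$ expected failures, for some $\theta$ and some disturbance rule. This holds although one known input is safe for all $\theta$.

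Since $V_0\ge V_\varepsilon$, taking $\varepsilon$ small in (a) shows that the minimax regret against $V_0$ is linear for arbitrary rewards. Part (b) shows that avoiding all failures and approaching the robust optimum are incompatible in general. The same instance separates Algorithm 1 from plain optimism (Remark A.1).

**An actuator with a dead zone.** The state is $(y,\bar c)\in\mathbb R\times\mathbb R^k$, the input $(a,c)\in\mathbb R^d\times\mathbb R^k$ ranges over a polytope, and
$$y_{n+1}=\theta^\top a_n+w_n,\quad |w_n|\le\tfrac12,\qquad \bar c_{n+1}=c_n,\qquad R=\tfrac12+\tfrac18\big(y-|c-\bar c|\big). \tag{10}$$
The reward is concave and $1$-Lipschitz on a convex safe set that no trajectory can leave. The disturbance used in the proof is a fixed dead zone, giving $y_{n+1}=(\theta^\top a_n-\frac12)^+$.

**Theorem 4 (Lipschitz rewards).** For $d\ge2$, $k\ge1$ and $N\ge8$, there is an instance of (10) on which every controller has, for some $\theta$,
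$$\mathbb E\,\mathrm{Reg}_N^0\ge\tfrac1{3072}\,N^{\frac{d-1}{d+1}\left(1-\frac1k\right)}.$$
For $k\ge\log_2N$, this is at least $N^{(d-1)/(d+1)}/6144$.

The exponent of Corollary 1 is therefore the smallest one valid in all state dimensions, and non-convex rewards are no harder than concave ones in this respect. In both families, storing the input in the state for one step moves the unknown parameter from $B$ to $A$, as in [16]. This only delays the outcomes by one step.

## Conclusion

An adaptive controller can approach the optimal robust performance of an unknown linear system under any bounded reward, and we have determined the price in regret and in failures up to logarithms.

The results have three limitations. First, they concern information and not computation: Algorithm 1 needs the robust plan of every candidate, which we assume can be obtained. Second, on unstable systems we bound the duration of the excursions from $\mathcal Z$, but their amplitude can be very large. Third, for Lipschitz rewards and a fixed state dimension, a gap remains between Corollary 1 and Theorem 4. The gap in the exponent vanishes as that dimension grows.

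## Broader Impact

Algorithm 1 allows finitely many failures and should not be used unchanged where one failure is unacceptable. By Theorem 3, such applications must in general accept a permanent loss of performance or justify stronger assumptions.

# Supplementary Material

**Outline.** Sections A.1 and A.2 prove the geometric results. Sections A.3–A.7 prove the upper bounds, and Sections A.8 and A.9 prove the lower bounds.

## A Proofs

### A.1 Proof of Proposition 1

Projecting $\vartheta_i$ on its convex set gives a unit vector $a_i$ with $a_i^\top(\vartheta_i-\vartheta_j)>\eta$ for all $j>i$. Consider the caps
$$T_i=\{y\in\vartheta_i+\mathbb B:\ a_i^\top(y-\vartheta_i)\ge1-\eta\}\subset2\mathbb B.$$
For $j>i$, every $y\in\vartheta_j+\mathbb B$ satisfies $a_i^\top(y-\vartheta_i)<1-\eta$. The caps are therefore disjoint.

Let $\nu_d$ be the volume of the unit ball of $\mathbb R^d$. Each cap contains a cone of height $\eta$ and base radius $\sqrt\eta$, whose volume is $\nu_{d-1}\eta^{(d+1)/2}/d$. The ball $2\mathbb B$ has volume $2^d\nu_d\le2^{d+1}\nu_{d-1}$. Comparing volumes gives $m\le\Lambda$. ∎

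### A.2 Proof of Proposition 2

We use Helly's theorem: if a finite family of convex subsets of $\mathbb R^d$ has empty intersection, so does some subfamily with at most $d+1$ members.

Suppose that no point is deep. For each $\vartheta\in P$, choose a closed convex set $C_\vartheta$ at distance greater than $\eta$ from $\vartheta$ that misses fewer than $|P|/\Gamma$ points of $P$. After intersecting with $\mathbb B$, we may assume $C_\vartheta\subset\mathbb B$. Let $Q=\bigcap_{\vartheta\in P}C_\vartheta$.

If $Q$ were empty, at most $d+1$ of these sets would together miss all of $P$. This is impossible because $\Gamma\ge d+1$. Hence $Q$ is non-empty, and every point of $P$ is at distance greater than $\eta$ from it.

*Covering $P$ by few half-spaces.* This step follows Dudley's construction. For $\vartheta\in P$, let $\pi$ be its projection on $Q$ and let $a=(\vartheta-\pi)/|\vartheta-\pi|$. Let $y=\pi+ta$, with $t>0$, be the point of norm $2$ on this ray. Since $|\pi|\le1$, we have $t\ge1$.

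Choose a maximal set of representatives in $P$ whose points $y$ are pairwise more than $\delta=\sqrt\eta$ apart. The balls of radius $\delta/2$ around these points are disjoint and lie in a spherical shell. Their number is thus at most
$$\frac{(2+\delta/2)^d-(2-\delta/2)^d}{(\delta/2)^d}\le2d(5/\delta)^{d-1}=\Gamma/d.$$

Every $\vartheta\in P$ has a representative, with data $(\pi',a',t',y')$, such that $|y-y'|^2\le\eta$. The projections satisfy $a^\top(\pi-\pi')\ge0\ge a'^\top(\pi-\pi')$. Moreover, $|ta-t'a'|^2=(t-t')^2+tt'|a-a'|^2\ge|a-a'|^2$. Expanding $|y-y'|^2$ therefore gives
$$|\pi-\pi'|^2+|a-a'|^2\le\eta.$$
It follows that $a'^\top(\pi-\pi')\ge(a'-a)^\top(\pi-\pi')\ge-\eta/2$ and that $a'^\top a\ge1-\eta/2>1/2$. Consequently,
$$a'^\top(\vartheta-\pi')=a'^\top(\pi-\pi')+|\vartheta-\pi|\,a'^\top a>0.$$
So $P$ is covered by at most $\Gamma/d$ open half-spaces $\{\xi:a'^\top(\xi-\pi')>0\}$, each disjoint from $Q$.

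*Counting.* Let $O$ be one of these half-spaces, and apply Helly's theorem to the family formed by $O$ and all the $C_\vartheta$. Since $Q\ne\emptyset$, the resulting subfamily contains $O$. Thus $O$ is covered by the complements of at most $d$ sets $C_\vartheta$, and $|P\cap O|<d|P|/\Gamma$. Summing over the half-spaces gives $|P|<|P|$, a contradiction. ∎

### A.3 Proof of Proposition 3

(a) For $z\in\mathcal Z$, we have $|(F(\vartheta)-F(\theta))z|\le\kappa^2\eta\le\varepsilon/2$. Hence
$$F(\vartheta)z+W_{\varepsilon/2}\subset F(\theta)z+W_\varepsilon.$$
Take a $(\theta,\varepsilon)$-safe policy. By induction on time, each of its trajectories under $(\vartheta,W_{\varepsilon/2})$ is also one of its trajectories under $(\theta,W_\varepsilon)$. The policy is therefore $(\vartheta,\varepsilon/2)$-safe and guarantees at least the same average reward.

(b) Write $g=\hat V(\vartheta)$ and $F=F(\vartheta)$. For $\zeta>0$, call a pair $(y,h)\in\mathbb R^p\times[0,\infty)$ *$\zeta$-solvent* if every point of $y+W_{\varepsilon/2}$ is the initial state of a $(\vartheta,\varepsilon/2)$-safe policy that guarantees
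$$h+\sum_{k<m}R(z_k)\ge m(g-\zeta)\quad\text{for all }m\ge1.$$

*Step 1: some pair $(y,0)$ with $y\in F\mathcal Z$ is $\zeta$-solvent.* Take a $(\vartheta,\varepsilon/2)$-safe policy whose guaranteed average reward exceeds $g-\zeta$. Suppose that $(Fz_n,0)$ is not $\zeta$-solvent for any of its finite trajectories $z_0,\dots,z_n$. Then each such trajectory extends, under the same policy, by a block of some length $m\ge1$ with total reward below $m(g-\zeta)$. Concatenating these blocks gives a trajectory whose lower average reward is at most $g-\zeta$, a contradiction.

*Step 2: solvency propagates.* Let $(y,h)$ be $\zeta$-solvent and let $x\in y+W_{\varepsilon/2}$. The first input $u$ of the corresponding policy gives $z=(x,u)\in\mathcal Z$. The continuations of that policy show that
$$\big(Fz,\ h+R(z)-g+\zeta\big)$$
is $\zeta$-solvent. Its second coordinate is non-negative by the case $m=1$.

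*Step 3: passing to the limit.* Let $\Sigma$ be the set of limits of sequences $(y^j,h^j)$ of $\zeta_j$-solvent pairs with $\zeta_j\to0$. By Step 1 and the boundedness of $F\mathcal Z$, it contains a pair $(y_0,h_0)$ with $h_0=0$.

Let $(y,h)\in\Sigma$ be the limit of such a sequence, and let $x\in y+W_{3\varepsilon/8}$. For large $j$, we have $x\in y^j+W_{\varepsilon/2}$, so Step 2 applies. The successor pairs it produces are bounded, and a subsequence converges to some $(y',h')\in\Sigma$. Thus, for every $\tau>0$, there is an input $u$ such that $z=(x,u)$ satisfies
$$z\in\mathcal Z,\qquad |Fz-y'|\le\varepsilon/8,\qquad R(z)\ge g+h'-h-\tau.$$
Under any disturbance in $W_{\varepsilon/4}$, the next state lies in $y'+W_{3\varepsilon/8}$, so the construction can be repeated.

The plan starts at a point of $y_0+W$ and uses $\tau=2^{-k-1}$ at step $k$. It is $(\vartheta,\varepsilon/4)$-safe, and summing the last inequality gives
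$$\sum_{k<m}R(z_k)\ge mg+h_m-h_0-1\ge mg-1.\qquad∎$$

### A.4 Proof of Proposition 4

Let $e_n=x_n-\tilde x_n$ and $E_n=|e_n|_\vartheta$. Assumption 3 gives $u_n\in U$. Since $\tilde z_n\in\mathcal Z$ and $z_n-\tilde z_n=(e_n,K_\vartheta e_n)$,
$$|z_n|\le\kappa(1+2E_n). \tag{11}$$

*Contraction.* For $s\le n<t$, we have $r_n(\vartheta)\le2\eta$. Hence $x_{n+1}=F(\vartheta)z_n+w+b$ for some $w\in W$ and some $b$ with
$$|b|_\vartheta\le2\eta\kappa^2(1+|z_n|)\le4\eta\kappa^3(1+E_n)=\tfrac{(1-\rho)\varepsilon}8(1+E_n).$$
Thus $x_{n+1}=F(\vartheta)\tilde z_n+w+(A_Ke_n+b)$, where $|A_Ke_n+b|_\vartheta\le\lambda E_n+\varepsilon/8$. The $|\cdot|_\vartheta$-ball of radius $\varepsilon/4$ is contained in $(\varepsilon/4)\mathbb B$. The projection in (7) therefore gives
$$E_{n+1}\le(\lambda E_n-\varepsilon/8)^+. \tag{12}$$

*Length of the transient.* Let $m$ be the number of $n\in[s,t]$ with $e_n\ne0$. By (12), these are the first $m$ times of the segment. Also, $E_s\le\kappa(|x_s|+\kappa)\le\kappa^2(1+|x_s|)$. We claim that
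$$\max(E_t,\varepsilon/8)\le\lambda^{m-2}\kappa^2(1+|x_s|).$$
For $m\le1$, this follows from $E_t\le E_s$. For $m\ge2$, the inequality $E_{s+m-1}>0$ forces $E_{s+m-2}>\varepsilon/8$, and $E_t\le E_{s+m-2}\le\lambda^{m-2}E_s$. This proves the claim.

The true dynamics and (11) now give
$$1+|x_{t+1}|\le3\kappa^2+2\kappa^2E_t\le\frac{26\kappa^2}\varepsilon\max(E_t,\varepsilon/8)\le\frac{26\kappa^4}\varepsilon\lambda^{m-2}(1+|x_s|).$$
Taking logarithms, we obtain $m+1\le H+\psi(x_s)-\psi(x_{t+1})$.

Outside the $m$ transient times, $z_n=\tilde z_n\in\mathcal Z$. There are thus at most $m$ failures. By Proposition 3(b) and $0\le R\le1$, the shortfall is at most $m+1$. ∎

### A.5 Proof of Theorem 1

A candidate within $\eta$ of $\theta$ is never removed. By Proposition 3(a),
$$\max_{\mathcal C_n}\hat V\ge V_\varepsilon(\theta)\quad\text{for all }n. \tag{13}$$
In particular, every round starts with a non-empty pool and lasts at least one step.

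Let $\vartheta_n$ and $\sigma_n$ be the candidate and the slack in use at time $n$. Let $S_N$ be the number of segments started before time $N$. We sum Proposition 4 over these segments, truncating the last one, and use $\psi\ge0$ and $\psi(x_0)\le H$. There are at most $H(S_N+1)$ failures before time $N$, and
$$\mathrm{Reg}_N^\varepsilon\le\sum_{n<N}\big(V_\varepsilon(\theta)-\hat V(\vartheta_n)\big)+H(S_N+1). \tag{14}$$

*Bounds uniform in time.* If the active candidate is refuted at time $n$, all candidates selected later belong to $D_n$. By (5) and Proposition 1, at most $\Lambda$ segments end with a refutation. At most $J$ end with an epoch. Hence $S_N\le\Lambda+J+1$, and the total number of failures is at most $H(\Lambda+J+2)$. This is the claimed failure bound.

By (13), $\hat V(\vartheta_n)\ge V_\varepsilon(\theta)-\sigma_n$. The slacks sum to $G$ over each of the first $J$ epochs and vanish afterwards. Therefore
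$$\mathrm{Reg}_N^\varepsilon\le GJ+H(\Lambda+J+2)\le C\varepsilon^{-\frac{d+1}2}\log^2(2/\varepsilon)\quad\text{for all }N. \tag{15}$$
This proves the regret bound when $N\ge2^J$.

*Cost of a round.* Within a round, the level is fixed and the pool only shrinks. By (5) and Proposition 2, a segment that ends with a refutation multiplies the size of the pool by at most $1-1/\Gamma$. A segment can thus start after $k$ refutations only if $|\mathcal C_0|e^{-k/\Gamma}\ge1$. It follows that each round has at most $G/H$ segments.

*The logarithmic bound.* Let $N<2^J$. Let $0=s_1<\dots<s_I<N$ be the starting times of the rounds, put $s_{I+1}=N$, and write $\bar V_i=\max_{\mathcal C_{s_i}}\hat V$. The sequence $\bar V_i$ is non-increasing, and $V_\varepsilon(\theta)\le\bar V_I$. During round $i$, we have $\hat V(\vartheta_n)\ge\bar V_i-\sigma_n$. Inserting this in (14) and summing by parts,
$$\begin{aligned}
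\mathrm{Reg}_N^\varepsilon&\le H+GI+\sum_{n<N}\sigma_n-\sum_{i\le I}(s_{i+1}-s_i)(\bar V_i-\bar V_I)\\
&=H+GI+\sum_{n<N}\sigma_n-\sum_{i<I}s_{i+1}(\bar V_i-\bar V_{i+1}).
\end{aligned}$$
All terms of the last sum are non-negative.

Suppose that round $i<I$ belongs to epoch $j$ and ends with an empty pool. Then $\bar V_i-\bar V_{i+1}>G2^{-j}$. Epoch $j$ starts at time $2^j-1$, so $s_{i+1}\ge2^j$. The $i$-th term of the last sum is then at least $G$, and it cancels the contribution of that round to $GI$.

At most one round per epoch remains uncancelled, namely the last one of that epoch started before time $N$. At most $\log_2(2N)$ epochs start before time $N$, and the slacks sum to at most $G$ in each. We conclude that
$$\mathrm{Reg}_N^\varepsilon\le H+2G\log_2(2N).$$
Since $G\le C\varepsilon^{-(d-1)/2}\log^2(2/\varepsilon)$, this and (15) complete the proof. ∎

### A.6 Proof of Corollary 1

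Let $\beta=2\kappa^2/(1-\rho)$ and $\mathcal Z'=(\mathcal Z+\beta\varepsilon\mathbb B)\cap(\mathbb R^p\times U)$. Let $V'_\varepsilon$ be the value (2) for the safe set $\mathcal Z'$.

Take a $(\theta,0)$-safe policy. An oracle facing disturbances in $W_\varepsilon$ can recover each disturbance from the states and split it as $w_n+b_n$, with $w_n\in W$ and $|b_n|\le\varepsilon$. It simulates the given policy under the disturbances $w_n$, obtaining a trajectory $\tilde z_n\in\mathcal Z$. It starts at $\tilde x_0$ and applies $u_n=\tilde u_n+K_\theta(x_n-\tilde x_n)$.

The error $e_n=x_n-\tilde x_n$ obeys $e_{n+1}=(A(\theta)+B(\theta)K_\theta)e_n+b_n$, with $e_0=0$. Hence $|e_n|\le\kappa\varepsilon/(1-\rho)$ and $|z_n-\tilde z_n|\le\beta\varepsilon$. This shows that
$$V'_\varepsilon(\theta)\ge V_0(\theta)-L\beta\varepsilon.$$
Theorem 1, applied to $\mathcal Z'$ with $\kappa+\beta$ in place of $\kappa$, gives
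$$\mathrm{Reg}^0_N\le L\beta\varepsilon N+C\varepsilon^{-\frac{d-1}2}\log^2(2/\varepsilon)\log(2N).$$
Take $\varepsilon=N^{-2/(d+1)}$. ∎

### A.7 Proof of Theorem 2

(a) Each model has its own net, residuals, values and plans. Let $\mathcal C_n$ be the disjoint union of their candidate sets. To start a segment, choose a model that is represented in the pool and a deep point of its part of the pool. Propositions 1 and 2 apply to each model separately. There are thus at most $M\Lambda$ refutations in total and at most $MG/H$ segments per round. Run the algorithm with $MG$ in place of $G$ and repeat Sections A.5 and A.6.

For (b) and (c), note that the proofs use the parametrisation in only three ways:

1. the inclusion in the proof of Proposition 3(a);
2. the fact that $r_n$ is $1$-Lipschitz and vanishes at the true parameter;
3. the separation of a refuted candidate from a convex set containing the survivors.

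It suffices to have the third property after a fixed injective map of the candidates into a unit ball, where the deep points are then chosen. We also use the formula
$$\operatorname{dist}(y,\alpha W)=\max_{|a|\le1}\Big(a^\top y-\alpha\max_{w\in W}a^\top w\Big),\qquad\alpha\ge0. \tag{16}$$

(b) Take an $\eta$-net of the pairs $(\theta,\alpha)$ that admit a safe policy with margin $\varepsilon$. Each candidate uses its own set $\alpha W$ in (2), (4) and (7). Moving the pair by $\eta$ moves the successor set of any $z\in\mathcal Z$ by at most $\kappa(1+\kappa)\eta\le\varepsilon/2$, which gives the first property. By (16), the residual is jointly convex and $1$-Lipschitz in $(\theta,\alpha)$. After scaling by $1/2$, the candidates lie in the unit ball of $\mathbb R^{d+1}$, and the separation is $\eta/2$.

(c) The first two properties use only the Lipschitz continuity of $F$. By (16), $r_n$ is a maximum of functions with $1$-Lipschitz gradients. Hence $r_n(\theta)+|\theta|^2/2$ is convex on $\mathbb B$. Define
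$$\iota(\theta)=\big(\theta/2,\ |\theta|^2/2\big),\qquad \bar r_n(\xi,t)=r_n(2\xi)+2|\xi|^2-t\quad\text{for }|\xi|\le\tfrac12,\ t\in\mathbb R.$$
The map $\iota$ takes values in the unit ball of $\mathbb R^{d+1}$. The function $\bar r_n$ is convex and $5$-Lipschitz, and $\bar r_n\circ\iota=r_n$. The closed convex set $\{\bar r_n\le\eta\}$ thus contains the images of all survivors and is at distance greater than $\eta/5$ from the image of a refuted candidate. This gives the third property.

For optimality, apply Theorem 4 in dimension $d+1$. All the parameters used in its proof have the form
$$\big(\tfrac12+\beta\big)\Big(\theta/\sqrt2,\ \sqrt{1-|\theta|^2/2}\Big),\qquad\theta\in\mathbb B\subset\mathbb R^d,$$
for a fixed $\beta\in(0,\frac12)$. This map of $\theta$ and its derivative are both $5$-Lipschitz. The lower bound with exponent $d/(d+2)$ therefore holds for a smooth family with $d$ parameters. ∎

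### A.8 Proof of Theorem 3

We begin with a packing lemma.

**Lemma A.1.** Let $d\ge2$, $\Delta\in(0,1/4]$ and $m\le(4\Delta)^{-(d-1)/2}$. There are unit vectors $a^1,\dots,a^m\in\mathbb R^d$ with $0\le(a^i)^\top a^j\le1-\Delta$ for $i\ne j$.

*Proof.* By a volume comparison, a maximal $\sqrt{2\Delta}$-separated subset of the ball of radius $1/\sqrt2$ in $\mathbb R^{d-1}$ has at least $(4\Delta)^{-(d-1)/2}$ points. Lift each point $\xi$ to $(\xi,\sqrt{1-|\xi|^2})$. The lifted vectors have inner products at least $-\frac12+\frac12=0$ and squared distances at least $2\Delta$. ∎

**The instance.** Let $m_0=\lfloor(16\varepsilon)^{-(d-1)/2}\rfloor\ge10$ and $K_0=\lfloor1/(4\varepsilon)\rfloor$. Fix integers $10\le m\le m_0$ and $1\le K\le K_0$, and put $Q=Km$. Take $m$ vectors from Lemma A.1 with $\Delta=4\varepsilon$, and define
$$\tau_k=1-2(k-1)\varepsilon,\qquad v_k=\tfrac14Q^{1-k}.$$
Note that $\tau_k\in[\frac12,1]$ for $1\le k\le K$. For each *layer* $k\le K$ and each $i\le m$, let
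$$\theta^{k,i}=\tau_ka^i,\qquad u^{k,i}=(a^i,\ \tau_k-\varepsilon,\ v_k).$$
The set $U$ consists of these $Q$ inputs and the idle input $(0,-\varepsilon,0)$. We take $x_0=1$.

With disturbances in $W_\varepsilon$, the idle input keeps the state in $[0,2+2\varepsilon]$ for every $\theta$. So does $u^{k,i}$ under $\theta^{k,i}$. Therefore
$$V_\varepsilon(0)\ge\tfrac12,\qquad V_\varepsilon(\theta^{k,i})\ge\tfrac12+v_k.$$

**The disturbances.** We use only the parameters $0$ and $\theta^{k,i}$, and only two responses to an input.

- To *accept* an input is to produce $x_{n+1}=1$. This needs $\omega_n=1+b_n-\theta^\top a_n$, which always lies in $[0,2]$.
- To *reject* $u^{k',j}$ is to produce the failure $x_{n+1}=-\varepsilon$. This is admissible whenever $\theta^\top a^j\le\tau_{k'}-2\varepsilon$.

Under $\theta=0$, every non-idle input can be rejected. Under $\theta^{k,i}$, every input of a layer $k'\le k$ other than $u^{k,i}$ can be rejected. Indeed, $\tau_k\le\tau_{k'}-2\varepsilon$ for $k'<k$, and $\tau_k(1-4\varepsilon)\le\tau_k-2\varepsilon$.

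Let $s\ge1$ be an integer with $N\ge2sQ^K$. Starting at time $0$, form consecutive phases $k=1,\dots,K$ of lengths $sQ^k$. Their total length is less than $N$. Consider the following environments, each of which accepts all inputs that it does not reject.

- In $\mathcal E_0$, the parameter is $0$. During phase $k$, the inputs of layers $1,\dots,k$ are rejected. The rule of phase $K$ continues afterwards.
- In $\mathcal E_{k,i}$, the parameter is $\theta^{k,i}$. Before phase $k$, the responses are those of $\mathcal E_0$. From the start of phase $k$ onwards, the inputs of layers $1,\dots,k$ other than $u^{k,i}$ are rejected.

Let $f_N$ be the number of failures before time $N$, and let $v(u)$ denote the bonus of an input. Each failure costs $1/2$. At most $f_N+1$ inputs are rejected before time $N$, and each has a bonus of at most $1/4$. Thus, in all these environments,
$$\sum_{n<N}R(z_n)\le\frac N2-\frac{f_N}4+\frac14+\sum_{n<N:\ u_n\text{ accepted}}v(u_n). \tag{17}$$
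In $\mathcal E_0$, the accepted bonuses sum to at most $sQ^kv_{k+1}=s/4$ during phase $k$, and to zero after the last phase.

**A dichotomy.** Let $Y_{k,i}$ be the event that $u^{k,i}$ is not used during phase $k$. It has the same probability in $\mathcal E_0$ and $\mathcal E_{k,i}$, since these environments respond identically until that input is used in that phase or the phase ends.

*Case 1: some $Y_{k,i}$ has probability at least $1/2$.* In $\mathcal E_{k,i}$, the accepted bonuses before phase $k$ sum to at most $sK/4$. From then on, each is at most $v_k$. On $Y_{k,i}$, those of phase $k$ are at most $v_{k+1}$. By (17) and $Q\ge10K$,
$$\mathbb E\,\mathrm{Reg}^\varepsilon_N\ge\frac{sQ^k(v_k-v_{k+1})}2-\frac{sK+1}4\ge\frac{s(Q-1-4K)}8\ge\frac{sQ}{16}.$$

*Case 2: every $Y_{k,i}$ has probability below $1/2$.* In $\mathcal E_0$, each $u^{k,i}$ is then used and rejected during phase $k$ with probability at least $1/2$. Hence $\mathbb Ef_N\ge Q/2$. If $s=1$, inequality (17) gives
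$$\mathbb E\,\mathrm{Reg}_N^\varepsilon\ge\frac Q8-\frac{K+1}4\ge\frac Q{16}.$$

**Proof of (a).** With $s=1$, both cases give an expected regret of at least $Km/16$, provided that $N\ge2(Km)^K$. If $20\le N<2m_0$, take $K=1$ and $m=\lfloor N/2\rfloor$. Otherwise, take $m=m_0$ and
$$K=\min\Big\{K_0,\ \max\Big(1,\Big\lfloor\frac{\log(N/2)}{d\log(1/\varepsilon)}\Big\rfloor\Big)\Big\}.$$
Since $K_0m_0\le\varepsilon^{-d}$, the condition on $N$ holds. For either choice, $Km/16$ is at least the claimed bound with a suitable $c_d$.

**Proof of (b).** Take $K=K_0$, $m=m_0$ and $N=2sQ^K$. The instance does not depend on $s$. Case 1 gives an expected regret of at least $NQ^{1-K}/32$. For a controller with regret $o(N)$, this is impossible once $s$ is large. Case 2 then gives at least $K_0m_0/2\ge c_d\,\varepsilon^{-(d+1)/2}$ expected failures. ∎

**Remark A.1.** In the instance of (b), consider the optimistic rule that always plays $u^{k,i}$ for an unfalsified $\theta^{k,i}$ with the largest bonus. Let $\theta=0$ and let every non-idle input be rejected. The rule then tries all $Q$ inputs in turn. At time $N=Q$, its regret is of order $\varepsilon^{-(d+1)/2}$, while that of Algorithm 1 is $\tilde O(\varepsilon^{-(d-1)/2})$.

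### A.9 Proof of Theorem 4

**The instance.** Let $\gamma=(d-1)/(d+1)$ and
$$m=\lfloor N^\gamma\rfloor\ge2,\qquad\Delta=\tfrac14m^{-2/(d-1)},\qquad\delta=m^{-1/k},\qquad\beta=\Delta\delta/16.$$
Since $N\ge m^{1/\gamma}$, we have $N\Delta\ge m/4$.

Take $a^1,\dots,a^m$ from Lemma A.1. By a volume comparison, the unit ball of $\mathbb R^k$ contains points $c^1,\dots,c^m$ at pairwise distances at least $\delta$. Set
$$U=\operatorname{conv}\{(a^i,c^i):i\le m\},\qquad\mathcal Z=[-2,2]\times\mathbb B\times U,\qquad x_0=0,\qquad\theta^i=(\tfrac12+\beta)a^i.$$
All trajectories stay in $\mathcal Z$, where $R$ takes values in $[0,1]$. Outside $\mathcal Z$, we clip $R$ to $[0,1]$.

Under $\theta^i$, the constant input $(a^i,c^i)$ guarantees $y_n\ge\beta$ and $c_n=\bar c_n$ for $n\ge1$. Hence $V_0(\theta^i)\ge\frac12+\frac\beta8$.

Choose the disturbance $w_n=-\min\{(\theta^i)^\top a_n,\frac12\}$. It is admissible because $(\theta^i)^\top a_n\ge0$. It keeps $y_n$ in $[0,\beta]$, so
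$$8\,\mathrm{Reg}_N^0\ge\sum_{n<N}(\beta-y_n)+\sum_{1\le n<N}|c_n-c_{n-1}|, \tag{18}$$
and all terms on the right are non-negative.

**Only inputs near the right vertex are informative.** Say that time $n$ *visits* $i$ if $|c_n-c^i|<\delta/4$. Two times that visit different indices have values of $c$ more than $\delta/2$ apart, and no time visits two indices.

Write $(a_n,c_n)=\sum_j\mu_j(a^j,c^j)$ as a convex combination. If $y_{n+1}>0$ under $\theta^i$, then
$$\big(\tfrac12+\beta\big)\big(1-(1-\mu_i)\Delta\big)>\tfrac12.$$
This implies $1-\mu_i<2\beta/\Delta=\delta/8$, and so $|c_n-c^i|\le2(1-\mu_i)<\delta/4$. Thus $y_{n+1}=0$ unless time $n$ visits $i$.

**Averaging.** Fix the random seed of the controller, and consider the reference run in which it observes $y_n=0$ at all times. Rank the indices by their first visit before time $N$ in this run, placing unvisited indices last. Under $\theta^i$, the actual run agrees with the reference run up to and including the first visit to $i$.

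Let $i$ have rank $j$. If $i$ is visited, the second sum in (18) is at least $(j-1)\delta/2$. If it is not visited, the first sum equals $N\beta\ge m\delta/64$. In both cases, the regret under $\theta^i$ is at least $(j-1)\delta/512$.

Averaging over $i$ and then over the seed, we find an index $i$ for which
$$\mathbb E\,\mathrm{Reg}_N^0\ge\frac{(m-1)\delta}{1024}.$$
Finally, $m-1\ge N^\gamma/3$ and $\delta\ge N^{-\gamma/k}$, which gives the first claim. If $k\ge\log_2N$, then $N^{-\gamma/k}\ge1/2$, which gives the second. ∎
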